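\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\spearman}{\rho^{\mathrm s}}
\newcommand{\pearson}{\rho^{\mathrm p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
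\DeclareMathOperator{\re}{Re}

\title{The Retraining Complexity of Validating\\ Training Data Attribution on Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Datamodeling Score (LDS) of a training data attribution method is an average over many queries, and every retrained model can be read out on all of them. Averaging reduces variance but leaves bias in place, and the existing guarantee under training noise asks for order $\delta^{-2}$ retrainings to reach error $\delta$, however many queries there are. We determine the number that is needed in the Gaussian model for LDS. With $Q$ effectively independent queries and noise-to-signal ratios at most $\Lambda$, it is
\[
1+\frac1{Q\delta^2}+\min\Bigl\{\log^{2/3}(1/\delta),\ \frac{\log^2(1/\delta)}{\log^2(2+Q\delta^2)}\Bigr\}
\]
up to constants depending on $\Lambda$, even if retrainings are chosen adaptively. In particular, $N=\Theta(\log^{2/3}Q)$ retrainings are necessary and sufficient to reach the rate $(NQ)^{-1/2}$ of noise-free retraining, while the usual design with equally many seeds per subset needs $\Theta(\log Q)$. For a fixed bank with $R$ seeds per subset, the minimax error is $Q^{-\frac1\pi\arctan\sqrt{3R/(4\Lambda)}}$ up to logarithms, and an explicit reweighting of Hoeffding's Spearman estimator attains it. Three retrainings suffice for consistency as $Q\to\infty$, and two do not.
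\end{abstract}

\section{Introduction}

A training data attribution (TDA) method predicts how a model would behave had it been trained on other data. The Linear Datamodeling Score \citep{Ilyas2022,Park2023} checks these predictions by retraining on random subsets. For each query it takes the Spearman correlation between predictions and expected retrained outputs, and it then averages over queries. Retraining dominates the cost, so the basic question is how few retrainings are enough.

\citet{Vary2026} observe that, after averaging over thousands of queries, most of the estimation error is bias. They remove the finite-subset bias with the $U$-statistic of \citet{Hoeffding1948} and obtain accurate scores from four subsets, with $40$ seeds on each. They treat training noise with the attenuation correction of \citet{Spearman1904} and a Gaussian conversion from Pearson to Spearman correlation. Their guarantee is an error of $O(N^{-1/2})$ from $N$ retrainings, for one query, and they point out that the combined estimator need not be unbiased. This leaves open whether queries can stand in for retrainings when training is noisy. We answer this question in the Gaussian model, with matching upper and lower bounds.

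The first result concerns an existing bank with a fixed number of subsets and seeds. We weight each concordance sign in Hoeffding's estimator by a function of a $t$-statistic, which corrects both biases at once. The error then decays as a power of the number of queries. We compute the power and show that no estimator has a better one (Theorem~\ref{thm:bank}). It depends on the number of seeds and not on the number of subsets.

The second result is that the least number of retrainings that permits consistent estimation is three (Proposition~\ref{prop:three}). The positive half needs only the training noise to be Gaussian.

The third and main result gives the optimal number of retrainings, up to constants, for every accuracy and every number of queries (Theorem~\ref{thm:main}). With $\delta^{-2}$ effective queries, error $\delta$ costs $\Theta(\log^{2/3}(1/\delta))$ retrainings in place of $\delta^{-2}$. The optimal design puts two seeds on many subsets and many seeds on twelve. The standard design with equal seed counts is provably suboptimal.

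Statistically, each query brings its own unknown covariance, so this is an incidental parameter problem \citep{NeymanScott1948}. Without noise, correlations have exactly unbiased estimators \citep{Hoeffding1948,OlkinPratt1958}. With noise, the corrections we know of remove finitely many terms of a bias expansion, both for rank correlations \citep{Kitagawa2018} and for general panels \citep{DhaeneJochmans2015}. The closest work in method is that of \citet{PolyanskiyWu2019}. They characterise the minimax error for averages of functionals by a two-prior problem, and they solve it by complex analysis in several discrete models. Our lower bounds follow that strategy, and must in addition hold uniformly over designs of growing size. Unequal replication is known to help in multilevel nested simulation \citep{GilesHajiAli2019} and in estimating a distribution of means \citep{Liu2027}. There each measurement concerns one unit, whereas here one retraining measures all queries.

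\section{Setup: Query-Averaged LDS}

We use the notation of \citet{Vary2026} and hold the attribution ensemble fixed. Let $S_1,S_2,\dots$ be i.i.d.\ training subsets and let $\cQ$ be a finite set of queries. For $q\in\cQ$, the TDA prediction is $G_q(S)$ and the expected retrained output is $F_q(S)$. One retraining on $S$ reveals $F_q(S)+\varepsilon_q$ for every $q$.

\begin{definition}[Noise-free LDS]
The target is $\spearman=|\cQ|^{-1}\sum_q\spearman(q)$, where $\spearman(q)$ is the population Spearman correlation of $G_q(S)$ and $F_q(S)$. For continuous marginals,
\begin{equation}\label{eq:hoeffding}
\spearman(q)=3\,\bE\bigl[\sign(G_q(S_1)-G_q(S_3))\sign(F_q(S_1)-F_q(S_2))\bigr].
\end{equation}
\end{definition}

\begin{assumption}[Gaussian model]\label{asm:gauss}
The vector $(G_q(S),F_q(S))_{q\in\cQ}$ is Gaussian with positive variances. The noise vector $(\varepsilon_q)_{q\in\cQ}$ is centred Gaussian, independent of the subsets, and i.i.d.\ across retrainings. For a known $\Lambda$, every query has $0<\Var(\varepsilon_q)\le\Lambda\Var(F_q(S))$.
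\end{assumption}

All means, variances and correlations may differ between queries. The assumption extends the per-query Gaussian idealisation of \citet{Vary2026} to the noise and to the joint law of the queries. It gives $\spearman(q)=\frac6\pi\arcsin(\pearson(q)/2)$, where $\pearson(q)$ is the Pearson correlation.

\subsection{Queries and Retrainings as Resources}

\paragraph{Dependence between queries.}
Queries share their retrainings and are therefore dependent. Let $\omega_{qq'}$ be the larger of $|\Corr(\varepsilon_q,\varepsilon_{q'})|$ and the largest correlation between a linear combination of $(G_q,F_q)$ and one of $(G_{q'},F_{q'})$. The \emph{effective number of queries} is
\[
Q_{\mathrm{eff}}=|\cQ|^2\Big/\sum_{q,q'}\omega_{qq'}^2 .
\]
It equals $|\cQ|$ for independent queries and $1$ for identical ones. For an integer $Q\geq1$, let $\cM(Q,\Lambda)$ be the class of models that satisfy Assumption~\ref{asm:gauss} and have $Q_{\mathrm{eff}}\ge Q$. The \emph{RMSE} of an estimator $\hat\rho$ is the supremum of $\bE[(\hat\rho-\spearman)^2]^{1/2}$ over this class. Estimators may depend on $Q$ and $\Lambda$. All our lower bounds hold already with exactly $Q$ independent queries.

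\paragraph{Banks and protocols.}
An \emph{$(M,R)$-bank} consists of the predictions on $S_1,\dots,S_M$ and the readouts $f_{m,1},\dots,f_{m,R}$ of $R$ retrainings on each $S_m$. We write $\bar f_m$ for the mean readout on $S_m$, and omit $q$ when it is fixed.

A \emph{protocol} is more general. Predictions need no retraining, so a protocol knows their law and may evaluate them on as many of the subsets $S_1,S_2,\dots$ as it likes. It performs at most $N$ retrainings. It may choose the subset for each one using private randomness and everything observed so far.

\section{Optimal LDS Estimation}

We first find the best use of a given bank, and then optimise over all protocols.

\subsection{Correcting Both Biases on a Fixed Bank}

\paragraph{Reweighting concordance signs.}
Substituting noisy readouts into \eqref{eq:hoeffding} shrinks the estimate towards zero, because close pairs are often ordered wrongly. We compensate with a weight that depends on the observed gap relative to the observed seed noise. Let
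\begin{equation}\label{eq:theta}
\theta=\theta_R=\arctan\sqrt{\frac{3R}{4\Lambda}},\qquad \mu(dx)=\frac{dx}{\pi\sqrt{x(1-x)}}\ \text{ on }(0,1).
\end{equation}
For a parameter $k\ge0$ and $0<x\le1$, define
\begin{equation}\label{eq:weight}
K_x(w)=\frac{2\cosh(k\pi/2)}{\pi\cosh\bigl(k\arccos(\sqrt x\cos\theta)\bigr)}
\int_0^w\frac{\sqrt x\,\cos\bigl(k\arsinh(t\cos\theta)\bigr)}{x+t^2}\,dt,
\end{equation}
and let $K=\int K_x\,\mu(dx)$. With $K$ replaced by $1$, Algorithm~\ref{alg:main} is Hoeffding's estimator.

\begin{algorithm}[ht]
\caption{Reweighted Spearman LDS}\label{alg:main}
\begin{algorithmic}
\Require an $(M,R)$-bank with $M\ge3$, $R\ge2$; the weight $K$ with $k=\pi^{-1}\log Q$
\For{each query $q$}
\For{each ordered triple $(i,j,l)$ of distinct subsets}
\State $W_{ij}\gets \sqrt R\,|\bar f_i-\bar f_j|\big/\sqrt{(f_{i,1}-f_{i,2})^2+(f_{j,1}-f_{j,2})^2}$
\State $T_{ijl}\gets3\sign(G(S_i)-G(S_l))\,\sign(\bar f_i-\bar f_j)\,K(W_{ij})$
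\EndFor
\State $T_q\gets$ the mean of the $T_{ijl}$
\EndFor
\State \Return the mean of the $T_q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax error of a fixed bank]\label{thm:bank}
Let $M\ge3$ and $R\ge2$.
\begin{enumerate}
\item[(a)] For every $Q\geq1$, Algorithm~\ref{alg:main} has RMSE at most $7\,Q^{-\theta_R/\pi}$.
\item[(b)] There is $C=C(M,R,\Lambda)$ such that, for all large $Q$, every estimator computed from an $(M,R)$-bank has RMSE at least $Q^{-\theta_R/\pi}(\log Q)^{-C}$. If the estimator also knows the law of the predictions, the bound holds with $\arctan\sqrt{R/\Lambda}$ in place of $\theta_R$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:bank-upper} and~\ref{app:bank-lower}. The exponent is always below $1/2$. Hence no statistic of a fixed bank is unbiased for $\spearman(q)$ with uniformly bounded variance, and Hoeffding's correction has no exact analogue under training noise. For illustration, take $R=5$ and set $\Lambda$ to the median ratios $3.43$, $0.19$ and $0.39$ that \citet{Vary2026} report for CIFAR-10, QNLI and WikiText-2. The exponents are then $0.26$, $0.43$ and $0.40$.

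\paragraph{The smallest useful experiment.}
The third subset of each triple enters only through its prediction, so four retrainings already give the bound in Theorem~\ref{thm:bank}(a). One more can be saved.

\begin{proposition}[Three retrainings]\label{prop:three}
The least RMSE of a protocol with three retrainings tends to zero as $Q\to\infty$. With two retrainings it is at least $c(\Lambda)>0$ for every $Q$.

For independent queries with Gaussian noise, the first claim holds for any joint law of $(G_q,F_q)$, provided that each $G_q$ has a continuous distribution and the variables $F_q/\sd(\varepsilon_q)$ have densities with a common known bound.
\end{proposition}

The proof is in Appendix~\ref{app:three}.

\subsection{The Retraining Complexity}

We now let the protocol choose how to spend its budget. To show the role of the design, we also cap the number of seeds on any one subset.

\begin{theorem}[Retraining complexity of LDS]\label{thm:main}
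There are constants $0<c<C$, depending only on $\Lambda$, such that the following holds for all $Q\ge1$, $2\le R\le N$ and $0<\delta\le1/2$. Consider protocols with at most $N$ retrainings and at most $R$ seeds per subset.
\begin{enumerate}
\item[(a)] A protocol with a fixed design has RMSE at most $\delta$ if
\begin{equation}\label{eq:conditions}
N\ge C\Bigl(1+\frac1{Q\delta^2}\Bigr)
\qquad\text{and}\qquad
\sqrt R\,\bigl(N+\log(2+Q\delta^2)\bigr)\ge C\log\frac1\delta .
\end{equation}
\item[(b)] If any protocol has RMSE at most $\delta$, then both inequalities hold with $c$ in place of $C$.
\end{enumerate}
In particular, without a cap on the seeds, the least budget $N\geq2$ that achieves RMSE $\delta$ is
\begin{equation}\label{eq:complexity}
N^*(\delta,Q)\asymp_\Lambda 1+\frac1{Q\delta^2}+\min\Bigl\{\log^{2/3}(1/\delta),\ \frac{\log^2(1/\delta)}{\log^2(2+Q\delta^2)}\Bigr\}.
\end{equation}
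\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{app:main-upper} and~\ref{app:main-lower}. Equation~\eqref{eq:complexity} follows by setting $R=N$ in \eqref{eq:conditions} and solving for $N$. For one query it gives $\delta^{-2}$, so the rate of \citet{Vary2026} is optimal in that case. For $Q\asymp\delta^{-2}$ it gives $\log^{2/3}(1/\delta)$. For $Q\ge\delta^{-2-\gamma}$ with $\gamma>0$ it gives $O(1+\gamma^{-2})$, whatever the accuracy.

\paragraph{The optimal design.}
The protocol has a \emph{wide} part, with two seeds on each of order $N$ subsets, and a \emph{deep} part, with order $R$ seeds on each of twelve subsets. The wide part estimates the first $cN$ Taylor terms of the attenuation correction without bias and with variance $O(1/N)$. The Taylor remainder contains a factor of size $e^{-cN}$, which the wide part also estimates. The rest of the remainder can therefore be estimated on the deep part with a weight \eqref{eq:weight} of exponential size, at almost no cost in variance. Such a weight has bias $\exp(-cN\sqrt R)$. Taking $R\asymp N$ gives $\exp(-cN^{3/2})$, which explains the power $2/3$.

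\paragraph{When training noise stops mattering.}
Even noise-free retrainings cannot give an error below order $(NQ)^{-1/2}$ (Lemma~\ref{lem:parametric}). The next result locates the budget at which noisy retrainings reach this rate.

\begin{corollary}[Reaching the noise-free rate]\label{cor:oracle}
Fix $\Lambda$ and a sufficiently large $C_0$. As $Q\to\infty$, the least $N$ for which some protocol has RMSE at most $C_0(NQ)^{-1/2}$ is $\Theta(\log^{2/3}Q)$. Among protocols that use one preassigned number of seeds on every retrained subset, it is $\Theta(\log Q)$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:main-lower}.

\section{Discussion}

In the Gaussian model, queries can replace retrainings almost entirely. Training noise adds only the last term of \eqref{eq:complexity} to the order of the cost, and the best way to pay that term is to replicate a few subsets heavily.

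These conclusions have limits. The very small biases rely on Assumption~\ref{asm:gauss}, and \citet{Vary2026} find departures from Gaussianity on their language tasks. Proposition~\ref{prop:three} removes the assumption on the signal, but gives no rate. We do not cover seeds shared across subsets or forecasts for larger attribution ensembles. The constants in Theorem~\ref{thm:main} are not optimised in $\Lambda$. We report no experiments, and the gain on a real benchmark will depend on its effective number of queries.

\appendix

\section{Proofs of the upper bounds}

\paragraph{Conventions.}
For one query, write $\sigma_G^2,\sigma_F^2,\sigma_\varepsilon^2$ for the three variances, $\rho=\spearman(q)$, and $\beta=\Cov(G,F)/\sigma_G$. For $v\in[0,1/2]$ put
\[
u_v=\sigma_F^2-v^2\beta^2\ge\tfrac34\sigma_F^2,\qquad
\lambda_v=\frac{\sigma_\varepsilon^2}{u_v}\le\frac{4\Lambda}3,\qquad
\eta_v=\frac{\lambda_v}{R+\lambda_v}\le\cos^2\theta_R .
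\]
Differentiating $\arcsin(v\beta/\sigma_F)$ in $v$ gives
\begin{equation}\label{eq:rho-integral}
\rho=\frac6\pi\int_0^{1/2}\frac{\beta}{\sqrt{u_v}}\,dv .
\end{equation}
The moments of the arcsine law $\mu$ are $a_j=\binom{2j}j4^{-j}$, with $1/(2\sqrt j)\le a_j\le1$ for $j\ge1$. For $0\le y<1$,
\begin{equation}\label{eq:arcsine}
(1-y)^{-1/2}=\sum_{j\ge0}a_jy^j=\int\frac{\mu(dx)}{1-xy}.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change between lines.

\subsection{Two lemmas}

Call a statistic of one query \emph{even} if it is unchanged when all centred predictions and readouts change sign together. The first lemma is a standard Hermite-rank bound; compare \citet[Lemma~1]{Arcones1994}.

\begin{lemma}[Averaging over queries]\label{lem:average}
Fix a design and a model in $\cM(Q,\Lambda)$. If each $T_q$ is an even, square-integrable statistic of query $q$, then $\Var(|\cQ|^{-1}\sum_qT_q)\le Q^{-1}\max_q\Var(T_q)$.
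\end{lemma}

\begin{proof}
Fix $q,q'$ and pass to canonical coordinates for each subset and each noise draw. Then $T_q$ and $T_{q'}$ are even functions of standard Gaussian vectors $Z$ and $Z'$, where $\bE[Z_iZ'_j]=\omega_i\mathbf 1\{i=j\}$ and $|\omega_i|\le\omega_{qq'}$. The orthonormal Hermite polynomials satisfy $\bE[H_a(Z)H_b(Z')]=\mathbf 1\{a=b\}\prod_i\omega_i^{a_i}$. Even functions have no terms of degree one, so Cauchy--Schwarz gives $|\Cov(T_q,T_{q'})|\le\omega_{qq'}^2\sd(T_q)\sd(T_{q'})$. Sum over $q$ and $q'$.
\end{proof}

The second lemma is a half-plane version of the classical approximation of a simple pole by a Chebyshev residual. Extend \eqref{eq:weight} to $x\le0$ by $K_x(w)=\mathbf 1\{w>\sqrt{-x}\}$, and put
\[
B_k=\frac{\cosh(k\pi/2)}{\cosh(k\theta)},\qquad\text{so that}\qquad 1\le B_k\le e^{k(\pi/2-\theta)}.
\]

\begin{lemma}[Accuracy of the weights]\label{lem:weight}
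Let $0<\eta\le\cos^2\theta$, and let $W\ge0$ satisfy $\bP(W>t)=1/(1+\eta t^2)$. For every $x\le1$,
\[
\sup_w|K_x(w)|\le B_k,\qquad \bigl|(1-x\eta)\,\bE K_x(W)-1\bigr|\le\frac1{\cosh(k\theta)} .
\]
\end{lemma}

\begin{proof}
For $x\le0$ we have $\bE K_x(W)=1/(1-x\eta)$ exactly. Let $0<x\le1$ and define $\Psi(z)=\cosh(k\arccos(z\cos\theta))$. The two boundary values of $\arccos$ on $(1,\infty)$ differ only in sign, and $\cosh$ is even. So $\Psi$ is analytic on a neighbourhood of the half-plane $\re z\ge0$. It is bounded on that half-plane, where $0\le\re\arccos\le\pi/2$. Since $\arccos(it)=\pi/2-i\arsinh t$,
\[
g(t)\coloneqq\re\Psi(it)=\cosh(k\pi/2)\cos\bigl(k\arsinh(t\cos\theta)\bigr).
\]
The Poisson formula for the half-plane gives
\begin{equation}\label{eq:poisson}
\Psi(z)=\frac2\pi\int_0^\infty\frac{z\,g(t)}{z^2+t^2}\,dt\qquad(z>0).
\end{equation}
By definition, $K_x(w)=\frac{2}{\pi\Psi(\sqrt x)}\int_0^w\frac{\sqrt x\,g(t)}{x+t^2}dt$. The first claim follows from $|g|\le\cosh(k\pi/2)$ and $\Psi(\sqrt x)\ge\cosh(k\theta)$.

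By Fubini's theorem,
\[
\bE K_x(W)=\frac2{\pi\Psi(\sqrt x)}\int_0^\infty\frac{\sqrt x\,g(t)}{(x+t^2)(1+\eta t^2)}\,dt .
\]
Insert $\frac{1-x\eta}{(x+t^2)(1+\eta t^2)}=\frac1{x+t^2}-\frac1{\eta^{-1}+t^2}$ and apply \eqref{eq:poisson} twice to get
\[
(1-x\eta)\,\bE K_x(W)=1-\sqrt{x\eta}\;\frac{\Psi(\eta^{-1/2})}{\Psi(\sqrt x)} .
\]
Since $\eta^{-1/2}\cos\theta\ge1$, the numerator is $\cos(k\arcosh(\eta^{-1/2}\cos\theta))\in[-1,1]$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bank}(a)}\label{app:bank-upper}

\begin{proof}
Fix a query and consider the triple $(1,2,3)$. Let $s=\sigma_\varepsilon^2/R$, $w_v=u_v+s$, and
\[
X=\frac{G(S_1)-G(S_3)}{\sqrt2\,\sigma_G},\qquad Y=\frac{\bar f_1-\bar f_2}{\sqrt2},\qquad
V=\frac{(f_{1,1}-f_{1,2})^2+(f_{2,1}-f_{2,2})^2}{2R}.
\]
The pair $(X,Y)$ is centred Gaussian with variances $1$ and $w_0$ and covariance $\beta/2$. The variable $V\sim s\chi^2_2$ is independent of it, and $T_{123}=3\sign(X)\sign(Y)K(|Y|/\sqrt V)$.

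We differentiate in the covariance, as in \citet{Plackett1954}. If the covariance is $v\beta$, then $\bE[\sign X\mid Y=y]=2\Phi(v\beta y/\sqrt{w_0w_v})-1$, which vanishes at $v=0$. Its derivative in $v$, multiplied by the density of $Y$, is $\beta y\,e^{-y^2/(2w_v)}/(\pi w_v^{3/2})$. Therefore
\[
\bE T_{123}=\frac6\pi\int_0^{1/2}\frac\beta{\sqrt{w_v}}\int_0^\infty\bE K(y/\sqrt V)\,\frac y{w_v}e^{-y^2/(2w_v)}\,dy\,dv .
\]
The inner integral is $\bE K(W)$ for a variable with $\bP(W>t)=\bE e^{-t^2V/(2w_v)}=1/(1+\eta_vt^2)$. By Lemma~\ref{lem:weight} and \eqref{eq:arcsine}, it equals $(1-\eta_v)^{-1/2}$ up to a relative error of $1/\cosh(k\theta)$. Since $w_v(1-\eta_v)=u_v$, comparison with \eqref{eq:rho-integral} gives $|\bE T_q-\rho|\le|\rho|/\cosh(k\theta)$.

The statistic $T_q$ is even and bounded by $3B_k$. By Lemma~\ref{lem:average}, the mean squared error is at most
\[
\frac{1+9\cosh^2(k\pi/2)/Q}{\cosh^2(k\theta)} .
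\]
For $k=\pi^{-1}\log Q$ we have $\cosh(k\pi/2)\le\sqrt Q$ and $\cosh(k\theta)\ge Q^{\theta/\pi}/2$. The RMSE is thus at most $2\sqrt{10}\,Q^{-\theta/\pi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:main-upper}

\begin{proof}
Let $n=\lfloor N/24\rfloor$, which is large if $C$ is. Replacing $R$ by $\min\{R,n\}\ge R/48$, we may assume $2\le R\le n$. Fix a query and put
\[
y_v=\frac{\lambda_v}{2+\lambda_v}\le\bar y\coloneqq\frac{2\Lambda}{3+2\Lambda},\qquad
J=\Bigl\lfloor n\min\bigl\{\tfrac14,\tfrac18\log(1/\bar y)\bigr\}\Bigr\rfloor .
\]

\emph{Blocks.} A block of type $(d,R')$ has $2d+2$ fresh subsets $S_m$ with $R'\geq2$ seeds each. Each $S_m$ is paired with a fresh subset $S_m'$ that is not retrained. Let $U_v$ be the residual sum of squares when $\bar f_m$ is regressed, with an intercept, on $vG(S_m)+\sqrt{1-v^2}\,G(S_m')$. Let $V=\sum_{m\le2d}(f_{m,1}-f_{m,2})^2/(2R')$. The conditional variance of $\bar f_m$ given the regressor is $u_v+\sigma_\varepsilon^2/R'$. Hence $U_v\sim(u_v+\sigma_\varepsilon^2/R')\chi^2_{2d}$ and $V\sim(\sigma_\varepsilon^2/R')\chi^2_{2d}$, independently. For integers $0\le j<d$,
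\begin{equation}\label{eq:ratio}
\bE(V/U_v)^j=m_{d,j}\Bigl(\frac{\lambda_v}{R'+\lambda_v}\Bigr)^j,\qquad m_{d,j}=\prod_{i=1}^j\frac{d+i-1}{d-i}\ge1 .
\end{equation}
We use four disjoint groups of subsets, the same ones for every $v$.

\emph{Group 1: the attenuated integrand.} Take $n$ pairs of subsets with two seeds on each subset. For one pair let $X=(G(S_1)-G(S_2))/(\sqrt2\sigma_G)$ and $Y=(\bar f_1-\bar f_2)/\sqrt2$. Let $P_v$ be the mean over the pairs of
\[
\sqrt{\pi/2}\,(1-v^2)^{-3/2}\,X\exp\Bigl(-\frac{v^2X^2}{2(1-v^2)}\Bigr)\sign(Y).
\]
The exponential factor turns the density of $X$ into $\sqrt{1-v^2}$ times the $N(0,1-v^2)$ density. Under this tilted law, $Y$ has variance $u_v+\sigma_\varepsilon^2/2$ and covariance $(1-v^2)\beta$ with $X$. A centred Gaussian pair has $\bE[X\sign Y]=\sqrt{2/\pi}\Cov(X,Y)/\sd(Y)$. Each term also has second moment at most $\frac\pi2(4/3)^3<4$. Hence
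\begin{equation}\label{eq:P}
\bE P_v=\frac{\beta}{\sqrt{u_v+\sigma_\varepsilon^2/2}}=\frac\beta{\sqrt{u_v}}\sqrt{1-y_v},\qquad \bE P_v^2\le4,\qquad\Var P_v\le\frac4n .
\end{equation}

\emph{Group 2: powers of the noise fraction.} From a block of type $(n,2)$, let $Y_{v,j}=(V/U_v)^j/m_{n,j}$ for $0\le j\le J$. Then $\bE Y_{v,j}=y_v^j$. Since $2j\le n/2$,
\[
m_{n,2j}\le\exp\sum_{i\le2j}\frac{2i-1}{n-i}\le e^{8j^2/n}\le\bar y^{-j}.
\]
Using \eqref{eq:ratio} and $e^t-1\le te^t$, we obtain
\begin{equation}\label{eq:Y}
\bE Y_{v,j}^2\le\bar y^{\,j},\qquad \Var Y_{v,j}\le 8j^2\bar y^{\,j}/n .
\end{equation}

\emph{Groups 3 and 4: the deep part.} From a block of type $(1,R)$, let $W_v=\sqrt{U_v/V}$. Then $\bP(W_v>t)=1/(1+\eta_vt^2)$. From a block of type $(3,R)$, let $A_v=1+\frac23(\frac R2-1)V/U_v$. Since $m_{3,1}=3/2$, $m_{3,2}=6$ and $R\eta_v\le\lambda_v$,
\[
\bE A_v=1+(R/2-1)\eta_v,\qquad (\bE A_v^2)^{1/2}\le1+4\Lambda/3 .
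\]
The four groups use $4n+(4n+4)+4R+8R\le N$ retrainings.

\emph{The estimator.} For $x\in(0,1)$ write $x'=1-R(1-x)/2$. Define
\[
Z_v=\sum_{j<J}a_jY_{v,j}+Y_{v,J}\,A_v\int x^JK_{x'}(W_v)\,\mu(dx),\qquad
T_q=\frac6\pi\int_0^{1/2}P_vZ_v\,dv .
\]
The protocol returns the mean of the $T_q$. Each $T_q$ is even.

\emph{Bias.} Substituting the definitions of $y_v$ and $\eta_v$ gives
\[
\frac1{1-xy_v}=\frac{2+\lambda_v}{2+(1-x)\lambda_v}=\frac{\bE A_v}{1-x'\eta_v}.
\]
By \eqref{eq:arcsine}, $(1-y_v)^{-1/2}=\sum_{j<J}a_jy_v^j+y_v^J\int x^J(1-xy_v)^{-1}\mu(dx)$. Independence of the groups therefore gives
\[
\bE Z_v-(1-y_v)^{-1/2}=y_v^J\int\frac{x^J}{1-xy_v}\Bigl[(1-x'\eta_v)\,\bE K_{x'}(W_v)-1\Bigr]\mu(dx).
\]
By Lemma~\ref{lem:weight}, this is at most $(1-y_v)^{-1/2}/\cosh(k\theta)$ in absolute value. So $|\bE Z_v|\le C$, and \eqref{eq:P} and \eqref{eq:rho-integral} yield
\begin{equation}\label{eq:bias}
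|\bE T_q-\rho|\le2e^{-k\theta}.
\end{equation}

\emph{Variance.} For $n$ large, $\bar y^{J/2}\le e^{-c_1n}$ with $c_1=c_1(\Lambda)>0$. By \eqref{eq:Y}, Lemma~\ref{lem:weight} and the triangle inequality in $L^2$,
\[
\sd(Z_v)\le\sqrt{8/n}\sum_{j\ge1}j\bar y^{\,j/2}+(1+4\Lambda/3)\bar y^{J/2}B_k\le C\bigl(n^{-1/2}+e^{-c_1n}B_k\bigr).
\]
By independence, $\Var(P_vZ_v)=\bE P_v^2\Var Z_v+(\bE Z_v)^2\Var P_v$. The same bound therefore holds for $\sd(P_vZ_v)$ and, after integrating over $v$, for $\sd(T_q)$.

\emph{Choice of $k$.} Let $\ell=\log(2+Q\delta^2)$ and $k=(c_1n+\ell)/(\pi-2\theta)$. Then $B_k\le e^{c_1n/2}\sqrt{2+Q\delta^2}$. By Lemma~\ref{lem:average}, the output has standard deviation at most
\[
C\bigl((nQ)^{-1/2}+\delta e^{-c_1n/2}\bigr).
\]
The first condition in \eqref{eq:conditions} makes this at most $\delta/2$. Moreover $\pi/2-\theta\le\sqrt{4\Lambda/(3R)}$ and $\theta\ge\theta_2$, so $k\theta\ge c\sqrt R(N+\ell)$. The second condition then makes the bias \eqref{eq:bias} at most $\delta/2$.
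\end{proof}

\section{Proofs of the lower bounds}

\paragraph{Conventions.}
Throughout this appendix there are $Q$ independent queries and all means are zero. For protocols we use only models in which $G\sim N(0,1)$ and $\Cov(G,F)$ is one fixed number $\beta$. The residuals $f-\beta G$ are then independent of all predictions. We condition on the predictions and on the private randomness, and label the subsets in the order in which they are first retrained. The protocol becomes a deterministic rule for reading an array of residuals whose rows, one per subset, are i.i.d.

\begin{lemma}[Sampling error]\label{lem:parametric}
A protocol that retrains at most $M$ distinct subsets has RMSE at least $c(MQ)^{-1/2}$, even if it is told the noise-free outputs on those subsets.
\end{lemma}

\begin{proof}
Let every query have $\beta=1$, $\sigma_\varepsilon^2=\Lambda$ and $\Var(F-G)=\tau^2$. Compare $\tau^2=1$ with $\tau^2=1+t$, where $t=(MQ)^{-1/2}$. The two values of $\spearman$ differ by at least $ct$. The only data whose law depends on $\tau$ are $MQ$ independent $N(0,\tau^2)$ variables. Their Kullback--Leibler divergence is $MQ(t-\log(1+t))/2\le1/4$. Le Cam's two-point bound gives the claim.
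\end{proof}

\subsection{Two priors that are hard to distinguish}

Fix a budget $N$ and a seed cap $R$. Choose a real $R_*\ge R$ and put $\eta=\Lambda/(R_*+\Lambda)$. Choose $h\in(0,1)$ with $h/2\le1-\eta$, and put $b=\arccos h$. We use two families of one-query models indexed by $z\ge1$. In both,
\[
\sigma_F^2=z-\eta/z,\qquad\sigma_\varepsilon^2=R_*\eta/z,
\]
so that $\sigma_\varepsilon^2/\sigma_F^2\le R_*\eta/(1-\eta)=\Lambda$. The remaining parameters are
\begin{align*}
\text{Family I:}&\quad\sigma_G^2=1,\quad\Cov(G,F)=\beta\coloneqq\sqrt{h/2};\\
\text{Family II:}&\quad\sigma_G^2=z,\quad\Cov(G,F)=z\sqrt{1-\eta}.
\end{align*}
Both covariance matrices are positive semidefinite. We use Family~I for protocols and Family~II for banks. Let $\rho(z)$ be the Spearman correlation of model $z$.

An \emph{allocation} is a list $(R_1,\dots,R_M)$ of positive seed counts, each at most $R$, with sum at most $N$. There are at most $2^N$ allocations. Given one, the data $\xi$ of a query are the residuals $f_{m,r}-\beta G(S_m)$ in Family~I, and all predictions and readouts in Family~II. Thus $\xi$ has dimension at most $2N$. Its covariance is
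\[
(z-z_0)\,\Sigma_1+z^{-1}\Sigma_2,
\]
where $z_0=h/2$ in Family~I and $z_0=0$ in Family~II. To describe the two matrices, let $O$ be block diagonal with all-ones blocks of sizes $R_m$. Then $\Sigma_2=\eta(R_*\mathrm{Id}-O)$ on the readout coordinates, and is zero elsewhere. In Family~I, $\Sigma_1=O$. In Family~II, $\Sigma_1$ is the covariance of noise-free data with unit variances and correlation $\sqrt{1-\eta}$.

Both matrices are positive semidefinite, and their sum is positive definite. After a linear change of variables that does not depend on $z$, we have $\Sigma_1+\Sigma_2=\mathrm{Id}$, and the coordinates of $\xi$ are independent with variances
\[
\gamma_i(z)=\alpha_i(z-z_0)+(1-\alpha_i)/z,\qquad\alpha_i\in[0,1].
\]
Let $H$ be the maximum over allocations of $\prod_i(1-\alpha_i+\alpha_ih^2)^{-1/2}$.

Put $D=4N+2$. For $k>0$, define a signed measure $\nu$ on $[1,\infty)$ and two numbers by
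\[
\int\psi\,d\nu=\int_\bR\psi(\cosh\zeta)\frac{\cos(k\zeta)}{\cosh^D\zeta}\,d\zeta,\qquad
I=\int\rho\,d\nu,\qquad
\Delta=\pi4^NHh^{-D}e^{-kb}.
\]

\begin{lemma}[Two-prior bound]\label{lem:priors}
Let $\delta\ge Q^{-1/2}$. Suppose that RMSE at most $\delta$ is achieved by a protocol with budget $N$ and seed cap $R$ (Family~I), or by an estimator computed from an $(M,R)$-bank with $MR=N$ (Family~II). Then
\[
I\le240\,\delta\max\{1,\,2^N\sqrt Q\,\Delta\}.
\]
\end{lemma}

\begin{proof}
\emph{Reference models.} For each $s>0$ there is an admissible model in which $\xi$ has covariance $s(\Sigma_1+\Sigma_2)$ for every allocation. In Family~I, keep $\sigma_G$ and $\beta$, and take $\sigma_F^2=\beta^2+s(1-\eta)$ and $\sigma_\varepsilon^2=sR_*\eta$. In Family~II, scale the model $z=1$ by $\sqrt s$. Let $\phi^0_s$ be the density of $\xi$ in this model, and let $\phi_z$ be its density in model $z$.

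\emph{Complex variances.} Let $z$ be complex with $\re z\ge h$. Put $L=|z|/h\ge1$ and $s=2L^2/h$. We have $\re(z-z_0)\ge h/2$ and $\re(1/z)\ge1/(L^2h)$, so
\[
\re\gamma_i(z)\ge\frac{1-\alpha_i+\alpha_ih^2}{2L^2h}>0 .
\]
Thus $\phi_z(\xi)=\prod_i(2\pi\gamma_i)^{-1/2}e^{-\xi_i^2/(2\gamma_i)}$ extends analytically to this half-plane. The disc $\{\gamma:|\gamma|^2\le s\re\gamma\}$ contains $z-z_0$, because $|z-z_0|\le Lh$. It contains $1/z$, because $\re z\ge1/s$. By convexity it contains each $\gamma_i$, which means that $\re(1/\gamma_i)\ge1/s$. Therefore
\begin{equation}\label{eq:domination}
|\phi_z(\xi)|\le\phi_s^0(\xi)\prod_i\sqrt{s/|\gamma_i|}\le4^NL^{4N}H\,\phi^0_s(\xi).
\end{equation}

\emph{Shifting the contour.} By symmetry, $\cos(k\zeta)$ may be replaced by $e^{ik\zeta}$ in the definition of $\nu$. On the strip $0\le\operatorname{Im}\zeta\le b$ we have $\re\cosh\zeta\ge h$. By \eqref{eq:domination}, the integrand of $\int\phi_z\,d\nu$ tends to zero at both ends of the strip. We may therefore move the contour to $\zeta=x+ib$. There $|\cosh\zeta|^2=\sinh^2x+h^2$, so $\int L^{-2}dx\le\pi h\le\pi$. It follows that
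\begin{equation}\label{eq:small}
\Bigl|\int\phi_z(\xi)\,\nu(dz)\Bigr|\le e^{-kb}4^NHh^{-D}\int_\bR L^{-2}\phi^0_{s}(\xi)\,dx\le\Delta\,P_0(\xi).
\end{equation}
Here $P_0$ is the density of $\xi$ under the prior $\pi_0$ that draws $x$ with density proportional to $L^{-2}$ and takes the reference model $s=s(x)$. This prior does not depend on the allocation.

\emph{The priors.} Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition, with masses $n_\pm\le\int\cosh^{-2}\zeta\,d\zeta=2$. Integrating \eqref{eq:small} over $\xi$ gives $|n_+-n_-|\le\Delta$. Suppose that the lemma fails, and put $t=20\delta/I<1/12$. Define the probability measures
\[
\pi_\pm=t\nu_\pm+(1-tn_\pm)\pi_0 .
\]
Their data densities satisfy $P_-\ge P_0/2$ and $|P_+-P_-|\le2t\Delta P_0$. Hence $\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le16t^2\Delta^2$. Draw the models of the $Q$ queries independently from $\pi_+$, or independently from $\pi_-$. By Pinsker's inequality, for any fixed allocation the two laws of all the data are within total variation $3\sqrt Q\,t\Delta$.

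Consider the event that a protocol ends with a given allocation and returns a value in a given set. It is determined by the entries of the array in that allocation. Summing over allocations, the two laws of the estimate are within total variation $3\cdot2^N\sqrt Q\,t\Delta<1/4$.

On the other hand, $\delta\sqrt Q\ge1$ gives $\Delta\le I/240$. The two prior means of $\rho$ therefore differ by at least $t(I-\Delta)\ge19\delta$. Under either prior, the query average $\spearman$ has standard deviation at most $Q^{-1/2}\le\delta$. The estimate is thus within $2\delta$ of the prior mean in $L^2$. Thresholding it at the midpoint errs with probability at most $(2/9.5)^2<0.05$ under each prior. The total variation is then at least $0.9$, a contradiction.
\end{proof}

It remains to show that $I$ is large. There is no cancellation, because $\rho(z)$ is a positive combination of negative powers of $z$.

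\begin{lemma}[Separation]\label{lem:signal}
Let $j\ge1$ be an integer.
\begin{enumerate}
\item[(i)] In Family~I, put $\vartheta=\arccos\sqrt\eta$, $p=D+2j+\frac12$ and $k=p\tan\vartheta$. Then, for an absolute constant $c$,
\[
I\ge c\,\beta\,p^{-1}\eta^{1/4-D/2}e^{-k\vartheta}.
\]
\item[(ii)] In Family~II with $R_*=R$, put $\vartheta=\theta_R$, $p=D+2j$ and $k=p\tan\vartheta$. Then $I\ge c(R,\Lambda)\,p^{-2}e^{-k\vartheta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $p>0$ and real $k$ \citep[3.985.1]{GR2007},
\[
\int_\bR\frac{\cos(k\zeta)}{\cosh^p\zeta}\,d\zeta=\frac{2^{p-1}}{\Gamma(p)}\Bigl|\Gamma\Bigl(\frac{p+ik}2\Bigr)\Bigr|^2>0 .
\]
Stirling's formula gives $|\Gamma(w)|\asymp|w^{w-1/2}e^{-w}|$ uniformly on $\re w\ge1/2$. For $p\ge1$ and $k=p\tan\vartheta$, the integral is therefore at least
\begin{equation}\label{eq:stirling}
c\,p^{-1/2}(\cos\vartheta)^{1-p}e^{-k\vartheta},
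\end{equation}
with $c$ absolute. If $\rho(z)$ is a series in nonpositive powers of $z$ with nonnegative coefficients, every term contributes a nonnegative amount to $I$, and we may keep just one.

In Family~I, $\pearson=\beta z^{-1/2}(1-\eta z^{-2})^{-1/2}$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\rho(z)$ is such a series. The coefficient of $z^{-2j-1/2}$ is at least $\frac3\pi\beta a_j\eta^j$. Multiplying by \eqref{eq:stirling} proves (i).

In Family~II, \eqref{eq:rho-integral} and \eqref{eq:arcsine} give
\[
\rho(z)=\frac6\pi\sqrt{1-\eta}\,\sum_{j\ge0}a_jz^{-2j}\int_0^{1/2}\frac{\eta^j\,dv}{(1-v^2(1-\eta))^{j+1/2}} .
\]
At $v=1/2$ the ratio $\eta/(1-v^2(1-\eta))$ equals $4\Lambda/(3R+4\Lambda)=\cos^2\theta_R$. Its logarithmic derivative on $[0,1/2]$ is at most $4/3$. Restricting the integral to $v\ge\frac12-\frac1{2j}$ shows that the coefficient of $z^{-2j}$ is at least $c(R,\Lambda)j^{-3/2}\cos^{2j}\theta_R$. Multiplying by \eqref{eq:stirling} and using $(\cos\theta_R)^{1-D}\ge1$ proves (ii).
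\end{proof}

\subsection{Proof of Theorem~\ref{thm:bank}(b)}\label{app:bank-lower}

\begin{proof}
In this proof constants may depend on $M$, $R$ and $\Lambda$. Take $N=MR$ and $R_*=R$. Use Family~II, or Family~I if the law of the predictions is known. In the latter case $\vartheta=\arctan\sqrt{R/\Lambda}$. Take $p$ and $k$ from Lemma~\ref{lem:signal}, with $j$ large, and set $h=1/p$. In both cases $I\ge cp^{-2}e^{-k\vartheta}$. Also $H\le h^{-2N}$ and $b\ge\pi/2-2/p$, so $\Delta\le Cp^{6N+2}e^{-k\pi/2}$.

Choose the least $j$ for which this last bound is at most $2^{-N}Q^{-1/2}$. Then $k=\pi^{-1}\log Q+O(\log\log Q)$, and hence $I\ge Q^{-\vartheta/\pi}(\log Q)^{-C}$. Apply Lemma~\ref{lem:priors} with $\delta$ equal to the larger of the RMSE and $Q^{-1/2}$. It gives $\delta\ge I/240$. Since $\vartheta<\pi/2$, we have $I/240>Q^{-1/2}$ for large $Q$. So the RMSE is at least $I/240$.
\end{proof}

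\subsection{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:oracle}}\label{app:main-lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The first inequality follows from Lemma~\ref{lem:parametric}. For the second, let $\ell=\log(2+Q\delta^2)$ and suppose first that $\delta\ge Q^{-1/2}$. Use Family~I with
\[
R_*=2R+\Lambda,\qquad\eta=\frac\Lambda{2(R+\Lambda)}\le\frac12,\qquad h=\frac{\sqrt\eta}2,\qquad\beta=\frac{\eta^{1/4}}2 .
\]

The key point is that $H$ is only exponential in $N$, whatever the allocation. The matrix $O$ has one eigenvalue $R_m$ for each subset, and its other eigenvalues are zero. The zero eigenvalues give $\alpha_i=0$. The eigenvalue $R_m$ gives
\[
1-\alpha_i=\frac{\eta(R_*-R_m)}{R_m+\eta(R_*-R_m)}=\frac{1-R_m/R_*}{1+R_m/\Lambda}\ge\frac12e^{-R_m/\Lambda}.
\]
Hence $H\le(2e^{1/\Lambda})^{N/2}$, and $\Delta\le e^{CN}\eta^{-D/2}e^{-kb}$.

With $p$, $k$ and $\vartheta$ as in Lemma~\ref{lem:signal}(i), we have $I\ge cp^{-1}\eta^{(1-D)/2}e^{-k\vartheta}$. Moreover $b-\vartheta\ge\cos\vartheta-\cos b=\sqrt\eta/2$ and $k=p\sqrt{(1-\eta)/\eta}$, so $k(b-\vartheta)\ge p/3$. Since $\eta^{-1/2}\le C\sqrt R\le C\sqrt N$,
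\[
\Delta/I\le e^{CN}p\,e^{-p/3}.
\]
Because $\delta\sqrt Q\le e^{\ell/2}$, we can choose $j$ so that $p\le C(N+\ell)$ and $240\cdot2^N\delta\sqrt Q\,\Delta<I$. Lemma~\ref{lem:priors} then forces
\[
240\,\delta\ge I\ge cp^{-1}e^{-k\pi/2}.
\]
As $k\le p\eta^{-1/2}\le C\sqrt R(N+\ell)$, this gives $\log(1/\delta)\le C\sqrt R(N+\ell)$.

If $\delta<Q^{-1/2}$, apply the case just proved with accuracy $Q^{-1/2}$. It gives $\log Q\le C\sqrt R\,N$. The first inequality gives $\log(1/(Q\delta^2))\le CN$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Put $\delta=C_0(NQ)^{-1/2}$. If $C_0$ is large, the first condition in \eqref{eq:conditions} holds for all large $N$. Also $\log(2+Q\delta^2)$ is bounded. By Theorem~\ref{thm:main}, the rate is attainable exactly when $N\sqrt R\gtrsim\log(NQ)$, up to the value of the constant. Taking $R=N$ proves the first claim.

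For $R=2$, the protocol of Appendix~\ref{app:main-upper} uses two seeds on every retrained subset, so $O(\log Q)$ retrainings suffice with equal seed counts. Conversely, a protocol with $R$ seeds on every retrained subset uses at most $N/R$ subsets. If it attains the rate, Lemma~\ref{lem:parametric} forces $R=O(1)$. Theorem~\ref{thm:main}(b) then gives $N\gtrsim\log Q$.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

\begin{proof}
\emph{Three retrainings suffice.} Retrain twice on $S_1$ and once on $S_2$. Then
\[
\frac{2(\bar f_1-f_{2,1})}{\sqrt3\,|f_{1,1}-f_{1,2}|}=\frac{X+Z}{|Z'|},\qquad X=\frac{F(S_1)-F(S_2)}{\sqrt{3/2}\,\sigma_\varepsilon},
\]
where $Z$ and $Z'$ are independent standard normals, independent of the subsets. In both settings of the proposition, the density of $X$ is bounded by a known constant $C_1$. For a bounded odd function $\psi$, put
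\[
T_q=3\sign(G(S_1)-G(S_3))\,\psi\Bigl(\frac{X+Z}{|Z'|}\Bigr),\qquad \chi_\psi(x)=\bE\,\psi\Bigl(\frac{x+Z}{|Z'|}\Bigr).
\]
By \eqref{eq:hoeffding}, $|\bE T_q-\spearman(q)|\le3C_1\|\chi_\psi-\sign\|_{L^1(\bR)}$. The mean of the $T_q$ has variance at most $9\|\psi\|_\infty^2/Q$, by Lemma~\ref{lem:average} or by independence. It therefore suffices to make the $L^1$ norm arbitrarily small.

The function $\chi_{\sign}-\sign$ is odd and integrable. So it is enough to show that the functions $\chi_\psi$, with $\psi$ odd, continuous and compactly supported, are dense among odd integrable functions. If they are not, the Hahn--Banach theorem gives a nonzero odd $a\in L^\infty$ with $\int a\chi_\psi=0$ for all such $\psi$. Let $\tilde a(y)=\bE\,a(y-Z)$. A change of variables gives
\[
0=\int a\chi_\psi=\int\psi(t)\,\bE\bigl[|Z'|\,\tilde a(t|Z'|)\bigr]\,dt .
\]
The expectation is odd and continuous in $t$, so it vanishes. Thus $\int_0^\infty y\,\tilde a(y)e^{-y^2/(2t^2)}dy=0$ for every $t>0$. Uniqueness of the Laplace transform gives $\tilde a=0$. The translates of the Gaussian density span a dense subspace of $L^1$ by Wiener's theorem, so $a=0$. This is a contradiction.

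\emph{Two retrainings do not.} Take independent queries with $G\sim N(0,1)$ and $F=m_q+G+\tau Z(S)$, where $Z(S)$ is standard normal and independent of $G$. Consider three admissible priors:
\begin{center}
\begin{tabular}{cccc}
prior & means $m_q$ & $\tau^2$ & $\sigma_\varepsilon^2$\\\hline
1 & i.i.d.\ $N(0,1)$ & $0$ & $\Lambda$\\
2 & i.i.d.\ $N(0,1)$ & $\Lambda/2$ & $\Lambda/2$\\
3 & $0$ & $1$ & $\Lambda$
\end{tabular}
\end{center}
The LDS is $1$ under prior~1, and at most $1-c(\Lambda)$ under the other two. Each residual $f-G$ has variance $1+\Lambda$ under all three priors. Two residuals on different subsets have covariance $1$ under priors 1 and~2. Two residuals on the same subset have covariance $1$ under priors 1 and~3.

We may assume that the protocol uses both retrainings. Its decision whether to repeat the first subset has the same law under all three priors, and one of the two options has probability at least $1/2$. On that event, its observations have the same law under prior~1 and one other prior. Its RMSE is therefore at least a constant $c(\Lambda)>0$.
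\end{proof}

\end{document}
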